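\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\E{\mathrm{E}}
\def\Var{\mathrm{Var}}
\def\T{\mathrm{T}}
\def\cE{\mathcal{E}}
\def\cN{\mathcal{N}}
\def\hE{\widehat{\mathcal{E}}}

\title{Approximating the Optimal Ego-Cluster\\ Experimental Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ego-cluster experiment splits a network into groups, each made of one unit and some of its neighbors, and randomizes treatment by group. Under a linear outcome model with i.i.d.\ errors, the variances of the estimated global treatment and spillover effects are explicit functions of this partition. We ask how close an efficient algorithm can come to the best partition. Whenever the maximum degree is $o(n)$, we find in expected polynomial time a single ego-cluster design whose variances are within a factor of $7$ of optimal for both effects at once. Against designs whose information about the spillover is bounded away from zero, we lower the factor to $2+\varepsilon$ in two settings. The first allows an ego to host clusters that it does not belong to, and covers sparse networks with locally comparable degrees, including all networks of logarithmic degree. The second keeps the original design and covers triangle-free networks with large, comparable degrees. In both settings every factor below $2$ is NP-hard, so the approximation threshold is exactly $2$. The existing greedy algorithm has no constant-factor guarantee.
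\end{abstract}

\section{Introduction}\label{sec:intro}

When experimental units are linked in a network, treating one of them may change the outcomes of others \citep{Hudgens2008,Aronow2017}. The precision of such an experiment depends on how the treatments of nearby units are correlated. Cluster randomization creates this correlation by giving whole groups the same treatment \citep{Ugander2013,Ugander2023}, which turns experimental design into a graph partitioning problem.

Several versions of this problem have been studied. \citet{Pouget2019} and \citet{Harshaw2023} use correlation clustering for bipartite experiments, and \citet{Viviano2023} choose clusters to balance worst-case bias and variance. \citet{Thiyageswaran2026} and \citet{Borusyak2026} optimize the treatment covariance and apply Gaussian rounding. None of these formulations confines a cluster to the neighborhood of one unit. That constraint defines the ego-cluster design, which was introduced by \citet{Saint2019} and developed further by \citet{Su2024} and \citet{Su2026}.

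The closest work to ours is \citet{Liu2026}. They derive the asymptotic variances of regression estimators of the global treatment effect and the spillover effect under this design, and point out that the two effects favor different partitions. They regard the joint choice of egos and alters as computationally out of reach and propose a greedy search. This raises a natural question: \emph{how much precision must be lost because the ego-clusters have to be computed efficiently?} We know of no earlier approximation guarantee or hardness result for their variances.

We give three answers. First, the loss is bounded by a constant. If the maximum degree is $o(n)$, one efficiently computable partition is within a factor of $7$ of optimal for every contrast simultaneously (Theorem~\ref{thm:seven}). Second, we find the exact constant in two settings. A factor of $2+\varepsilon$ is attainable under the conditions of Theorems~\ref{thm:hosted} and~\ref{thm:ego}, and $2-\varepsilon$ is NP-hard on networks that meet both sets of conditions (Theorem~\ref{thm:hard}). Third, the greedy search can lose a factor proportional to the minimum degree (Theorem~\ref{thm:greedy}).

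Our algorithms use the correlated rounding of \citet{Kleinberg2002}. \citet{Abraham2012} show that this rounding loses a factor of $r$ for nonnegative rewards on groups of $r$ items, and \citet{Bavarian2016} prove its optimality as a sampling scheme for pairs. As \citet[Remark 4.3]{Abraham2012} note, their guarantee fails with negative rewards. Negative rewards do occur here, because joining two neighbors makes own treatment and exposure more collinear. We handle them by comparing information matrices in the positive semidefinite order. Our hardness proof adapts the covering constructions of \citet{Feige1998} and \citet{Feige2004}.

Section~\ref{sec:frame} sets up the problem and Section~\ref{sec:theo} states the guarantees. Section~\ref{sec:alg} describes the algorithms, Section~\ref{sec:greedy} examines the greedy search, and Section~\ref{sec:conclu} concludes. All proofs are in the Supplement that follows.

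\section{Model and Experimental Design}\label{sec:frame}

\subsection{Notation, Setup, and Model}

The network is a simple graph on $[n]$ with adjacency matrix $A$ and no isolated units. Unit $i$ has neighbors $\cN_i$ and degree $D_i$, and $\cN(i;d)$ is the ball of radius $d$ around it. The smallest and largest degrees are $\delta$ and $\Delta$. Put
\[
P=\mathrm{diag}(D_1,\ldots,D_n)^{-1}A,\qquad M=P^\T P .
\]
We write $1_E$ for the indicator vector of a set $E$, and $\succeq$ for the positive semidefinite order. Following \citet{Liu2026}, the outcomes under treatments $T\in\{0,1\}^n$ are
\[
Y_i=\alpha+\beta T_i+\gamma\rho_i+\epsilon_i,\qquad \rho=PT,
\]
where the errors are i.i.d., independent of $T$, with mean $0$ and variance $\sigma_\epsilon^2$. The spillover effect is $\gamma$ and the global treatment effect is $\tau=\beta+\gamma$.

\subsection{Ego-Cluster Randomization Design}

Given a partition $\cE$ of $[n]$, each cluster is treated according to its own fair coin. We call $\cE$ an \emph{ego-partition} if every cluster $E$ has a member $v$, its ego, with $E\subseteq\cN(v;1)$. The other members are its alters. These are the designs of \citet{Liu2026}.

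We call $\cE$ a \emph{hosted partition} if every cluster $E$ satisfies $E\subseteq\cN(v;1)$ for some unit $v$, its host. A host may lie outside the cluster and may serve several clusters. This larger class contains all ego-partitions and the 1-hop-max clusterings of \citet{Ugander2023}.

Let $R_{iE}=(P1_E)_i$ be the share of $i$'s neighbors in $E$, and let $E(i)$ be the cluster of $i$. With $u(E)=1_E^\T P1_E$ and $w(E)=1_E^\T M1_E$, define
\[
a=\frac1n\sum_{E\in\cE}u(E)=\frac1n\sum_iR_{iE(i)},\qquad
q=\frac1n\sum_{E\in\cE}w(E)=\frac1n\sum_i\sum_{E\in\cE}R_{iE}^2 .
\]
Then $a\ge0$ and $a^2\le q\le1$. The \emph{information matrix} and its determinant are
\[
J(\cE)=\begin{pmatrix}1&a\\a&q\end{pmatrix},\qquad b=q-a^2 .
\]
In the notation of \citet{Liu2026}, $\bar r_n=1-a$ and $b_n=b$. If $\Omega=\sum_{E\in\cE}1_E1_E^\T$ is the co-membership matrix, then for all $\theta\in\mathbb R^2$,
\begin{equation}\label{eq:trace}
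\theta^\T J\theta=\frac1n\,\mathrm{tr}\big\{(\theta_1I+\theta_2P)\,\Omega\,(\theta_1I+\theta_2P)^\T\big\}.
\end{equation}

\subsection{Estimation}\label{sec:est}

The effects are estimated by least squares of $Y$ on $(1,T,\rho)$. Theorem~2 of \citet{Liu2026} gives the asymptotic variances of $\sqrt n\hat\tau$ and $\sqrt n\hat\gamma$ as $4\sigma_\epsilon^2V_\tau$ and $4\sigma_\epsilon^2V_\gamma$, where
\[
V_\tau=1+\frac{(1-a)^2}{b}=(1,1)J^{-1}(1,1)^\T,\qquad V_\gamma=\frac1b=(0,1)J^{-1}(0,1)^\T .
\]
Among its conditions is their Assumption~4, which amounts to $b\ge c_0$ for a constant $c_0>0$. Our results concern the criteria $V_\lambda=\lambda V_\tau+(1-\lambda)V_\gamma$ for $0\le\lambda\le1$, set to $\infty$ when $b=0$. Since $q(1-2a+q)-b=(a-q)^2$,
\begin{equation}\label{eq:sandwich}
1/q\le V_\lambda\le1+1/b .
\end{equation}
If $J(\hE)\succeq J(\cE)/C$, then $V_\lambda(\hE)\le CV_\lambda(\cE)$ for every $\lambda$, and the same holds for the variance of any other contrast of $(\beta,\gamma)$.

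\section{Theoretical Results}\label{sec:theo}

\subsection{One Design for All Effects}

\begin{theorem}\label{thm:seven}
Suppose $\Delta=o(n)$. For all large $n$, an algorithm with expected polynomial running time returns an ego-partition $\hE$ such that
\[
J(\hE)\succeq\tfrac17J(\cE)\quad\text{for every ego-partition }\cE .
\]
\end{theorem}

Theorem~\ref{thm:seven} allows hubs, communities and any amount of local clustering. The partition does not depend on the estimand. The theorem therefore bounds the combined cost of efficient computation and of using one experiment for both effects.

\subsection{Approximation within a Factor of Two}

We now compare with designs that satisfy $b\ge c_0$. The constants $c_0$, $\kappa$ and $\varepsilon$ are fixed, and the polynomial bounds on running time may depend on them.

\begin{assumption}\label{ass:sparse}
$\sum_{i}|\cN(i;4)|=o(n^2)$.
\end{assumption}

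This is the sufficient condition that \citet{Liu2026} give for their Assumption~3. It also ensures that $J$ keeps its statistical meaning for hosted partitions. To see this, put $\xi_i=2T_i-1$. The averages of $\xi_i$, $(P\xi)_i$, $\xi_i(P\xi)_i$ and $(P\xi)_i^2$ have means $0$, $0$, $a$ and $q$. Their terms are bounded, and are independent for units more than four steps apart. So when $b\ge c_0$, the covariance of $\sqrt n(\hat\beta,\hat\gamma)$ given $T$ is $4\sigma_\epsilon^2J^{-1}+o_P(1)$.

\begin{assumption}\label{ass:degree}
For a constant $\kappa\ge1$, $D_j\le\kappa\max\{D_i,\log n\}$ whenever $i$ and $j$ are adjacent.
\end{assumption}

Both assumptions hold for every network with $\Delta=O(\log n)$. Larger degrees are allowed if they change by a bounded factor along each edge.

\begin{theorem}\label{thm:hosted}
Suppose Assumptions~\ref{ass:sparse} and~\ref{ass:degree} hold, and fix $c_0,\varepsilon>0$. A randomized polynomial-time algorithm returns a list of $O(1)$ hosted partitions for which the following holds with probability tending to one. For every hosted partition $\cE$ with $b(\cE)\ge c_0$, some $\hE$ in the list satisfies
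\[
J(\hE)\succeq\frac{J(\cE)}{2+\varepsilon}.
\]
\end{theorem}

The experimenter can evaluate any $V_\lambda$ on the list and keep the best member. The competitors include ego-partitions, but the output need not be one. The next result gives conditions under which a single ego-partition attains the same factor.

\begin{theorem}\label{thm:ego}
For all $c_0,\kappa,\varepsilon>0$ there is a $\delta_0$ with the following property. On every triangle-free network with $\delta\ge\delta_0$ and $\Delta\le\kappa\delta$, an algorithm with expected polynomial running time returns an ego-partition $\hE$ such that $J(\hE)\succeq J(\cE)/(2+\varepsilon)$ for every ego-partition $\cE$ with $b(\cE)\ge c_0$.
\end{theorem}

\subsection{Optimality of the Factor of Two}

\begin{theorem}\label{thm:hard}
For every $\varepsilon\in(0,1)$ there are $c_0,\kappa>0$ such that, for every $\delta_0$ and some constant $\Delta_0$, the following problem is NP-hard. Given a number $V_0$ and a bipartite network with $\delta\ge\delta_0$ and $\Delta\le\min\{\kappa\delta,\Delta_0\}$, distinguish between two cases:\\
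(i) some ego-partition has $b\ge c_0$ and $V_\lambda\le V_0$ for all $\lambda\in[0,1]$;\\
(ii) every hosted partition has $V_\lambda>(2-\varepsilon)V_0$ for all $\lambda\in[0,1]$.
\end{theorem}

These networks have bounded degree, so Theorem~\ref{thm:hosted} applies to them. They are triangle-free and $\delta_0$ is chosen after $c_0$ and $\kappa$, so Theorem~\ref{thm:ego} applies as well. An algorithm with factor $2-\varepsilon$ for any one $V_\lambda$ would distinguish (i) from (ii). Unless $\mathrm{NP}=\mathrm{RP}$, the constant $2$ thus cannot be lowered in either theorem, even if only one effect is of interest. In the worst case, efficient computation halves the effective sample size.

\section{Ego-Clustering Algorithms}\label{sec:alg}

Each algorithm solves a linear program in which clusters may overlap, and then resolves the overlaps at random. Only the network is used, so the partition is fixed before treatments are drawn.

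\subsection{Fractional Partitions}

A \emph{fractional partition} $z$ puts weights $z_{v,E}\ge0$ on pairs $(v,E)$ with $\emptyset\ne E\subseteq\cN(v;1)$, so that the pairs whose set contains any given unit have total weight $1$. Let $\Omega(z)=\sum z_{v,E}1_E1_E^\T$. This matrix is positive semidefinite, with unit diagonal and entries in $[0,1]$. Define $J(z)$, and hence $a(z)$ and $q(z)$, by \eqref{eq:trace}.

Theorems~\ref{thm:seven} and~\ref{thm:ego} use the program
\begin{equation}\label{eq:lp}
Q=\max_x\ \frac1n\sum_{v,j,k}M_{jk}\min\{x_{jv},x_{kv}\}
\quad\text{subject to}\quad\sum_vx_{jv}=1,\quad0\le x_{jv}\le x_{vv},
\end{equation}
with $x_{jv}=0$ unless $j\in\cN(v;1)$. This is the relaxation of \citet{Abraham2012} with a constraint added for the egos. Since $M$ has nonnegative entries, it can be written as a linear program of polynomial size. Letting $x_{jv}$ indicate that $v$ is the ego of $j$ shows that
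\begin{equation}\label{eq:upper}
q(\cE)\le Q\quad\text{for every ego-partition }\cE .
\end{equation}
Given an optimal $x$, let $z^\circ_{v,E}$ be the measure of the levels $s\in(0,x_{vv}]$ at which $\{j:x_{jv}\ge s\}=E$. Then $\Omega_{jk}(z^\circ)=\sum_v\min\{x_{jv},x_{kv}\}$. Hence $z^\circ$ is a fractional partition with $q(z^\circ)=Q$. It is supported on at most $n^2$ pairs, all with $v\in E$.

Theorem~\ref{thm:hosted} requires control of $a$ as well as $q$. The following lemma provides it.

\begin{lemma}\label{lem:frontier}
Suppose Assumption~\ref{ass:degree} holds and fix $\eta>0$. In polynomial time one can compute $O(1)$ fractional partitions such that every hosted partition $\cE$ has $\|J(z)-J(\cE)\|\le8\eta$, in operator norm, for one of them.
\end{lemma}

\subsection{Rounding by Random Clocks}

Given $z$, let each pair $(v,E)$ arrive according to an independent Poisson process of rate $z_{v,E}$. A unit is \emph{free} at time $t$ if no set containing it has arrived before $t$. Only the first arrival of each pair matters, so the process is simulated in polynomial time. We use two rules.

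\medskip\noindent\textbf{Hosted rounding.} Whenever $(v,E)$ arrives, the free units of $E$, if any, form a cluster with host $v$. Continue until no unit is free.

\medskip\noindent\textbf{Ego rounding.} Whenever $(v,E)$ arrives before time $\log(3/2)$ and $v$ is free, the free units of $E$ form a cluster with ego $v$. Every unit not placed in this way is a singleton. This rule is applied only to $z^\circ$.

\medskip
The early stop in ego rounding leaves many singletons, which keeps own treatment and exposure from becoming collinear. Hosted rounding preserves half of the information in every direction.

\begin{lemma}\label{lem:round}
Hosted rounding of any fractional partition $z$ yields $\E J\succeq J(z)/2$. Moreover, $\Var(a)$ and $\Var(q)$ are at most $n^{-2}\sum_i|\cN(i;4)|$.
\end{lemma}

\begin{remark}
By \eqref{eq:sandwich} and \eqref{eq:upper}, every ego-partition has $V_\lambda\ge1/Q$. The partition built for Theorem~\ref{thm:seven} has $b\ge Q/7$, and hence $V_\lambda\le8/Q$ because $Q\le1$. When $\Delta=o(n)$, one linear program therefore determines the order of the best attainable variance. It can also certify the quality of a partition found by any other method.
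\end{remark}

\section{Comparison with Greedy Ego-Clustering}\label{sec:greedy}

The algorithm of \citet{Liu2026} starts from singletons. Its first step draws unassigned units uniformly at random, joins each to all of its unassigned neighbors, and accepts the cluster if $(1-a)^2/b$ decreases. Its second step moves alters between the existing egos.

\begin{theorem}\label{thm:greedy}
Let $d\ge50$ with $d-1$ prime. There are arbitrarily large networks with $\delta=d+1$ and $\Delta\le2d^2$ on which some ego-partition has $V_\lambda\le4$ for all $\lambda$, while the greedy algorithm returns, with probability tending to one, a partition with $V_\lambda\ge d/5$ for all $\lambda$.
\end{theorem}

In these networks the useful egos are rare, and nearly all of them are absorbed as alters before they are drawn. The degrees are bounded for each $d$, so Theorems~\ref{thm:seven} and~\ref{thm:hosted} both apply.

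\section{Conclusion}\label{sec:conclu}

On networks with maximum degree $o(n)$, the variance of the best ego-cluster design can be matched up to a constant in expected polynomial time. In the settings of Theorems~\ref{thm:hosted} and~\ref{thm:ego} the best constant is $2$. For ego-partitions on general networks we have only placed it between $2$ and $7$. Two practical questions also remain. The polynomial in Lemma~\ref{lem:frontier} has a large exponent when degrees are high, and all our guarantees concern i.i.d.\ errors. With correlated errors the variance is no longer determined by $a$ and $q$.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplement: Proofs}

\section{Proof of Theorem~\ref{thm:seven}}

Apply ego rounding to $z^\circ$, and write $\Omega=\Omega(z^\circ)$ and $t_0=\log(3/2)$. Sets containing a given unit arrive at total rate $1$. So any three units are all free at time $t$ with probability at least $e^{-3t}$. Distinct units $j,k$ share a cluster exactly when some arrival $(v,E)$ before $t_0$, with $j,k\in E$, finds $v,j,k$ free. At most one arrival does so. The probability of this event is therefore
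\[
\sum_{(v,E):\,j,k\in E}z^\circ_{v,E}\int_0^{t_0}\Pr(v,j,k\text{ are free at }t)\,dt\ \ge\ \Omega_{jk}\,\frac{1-e^{-3t_0}}3=\frac{19}{81}\,\Omega_{jk}.
\]
The same lower bound is trivial for $j=k$. As $M$ has nonnegative entries, $\E q\ge19Q/81$. By \eqref{eq:upper} we always have $q\le Q$, so
\[
\Pr(q\ge0.2342\,Q)\ge19/81-0.2342>0 .
\]

Let $p$ be the fraction of units that are not free at time $t_0$. Then $\E p=1/3$. The indicators that $j$ and $k$ are free at $t_0$ have covariance $e^{-2t_0}(e^{t_0\Omega_{jk}}-1)\le\Omega_{jk}$, and $\sum_k\Omega_{jk}\le\Delta+1$. Hence $\Var(p)\le(\Delta+1)/n\to0$. For large $n$, the event
\[
q\ge0.2342\,Q,\qquad p\le0.334
\]
thus has probability bounded away from zero. The algorithm repeats the rounding until it occurs.

A unit that is free at $t_0$ is a singleton and has $R_{iE(i)}=0$. The Cauchy--Schwarz inequality gives $a^2\le pq$, and in particular $b\ge0.666\,q\ge Q/7$. Let $\cE$ be any ego-partition, with entries $a_*$ and $q_*$. Then $a_*^2\le q_*\le Q$. Since $a,a_*\ge0$,
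\[
(a-a_*/7)^2\le\max\{0.334\,q,\ Q/49\}\le\tfrac67(q-Q/7)\le\tfrac67(q-q_*/7).
\]
The middle step uses $(6/7-0.334)\times0.2342>6/49$ for the first term of the maximum, and $q\ge Q/6$ for the second. So $J(\hE)-J(\cE)/7$ has nonnegative determinant. Its upper left entry is $6/7$, so it is positive semidefinite. \qed

\section{Proof of Theorem~\ref{thm:hosted}}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Write $\Omega=\Omega(z)$. Sets meeting $\{j,k\}$ arrive at rate $2-\Omega_{jk}$, and sets containing both units arrive at rate $\Omega_{jk}$. The two units share a cluster exactly when the first set meeting them contains both. This has probability
\[
\frac{\Omega_{jk}}{2-\Omega_{jk}}=\sum_{m\ge1}\Big(\frac{\Omega_{jk}}2\Big)^m,
\]
also when $j=k$. By the Schur product theorem, every entrywise power of $\Omega$ is positive semidefinite. (\citet{Nesterov1998} uses the same device for Gaussian rounding.) The expected co-membership matrix therefore dominates $\Omega/2$, and \eqref{eq:trace} gives $\E J\succeq J(z)/2$.

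The $i$th terms of $a$ and $q$ lie in $[0,1]$. They depend only on the partition induced on $\cN(i;1)$, and hence only on the clocks of pairs whose host is in $\cN(i;2)$. Terms of units more than four steps apart are thus independent, which gives the variance bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frontier}]
\emph{Step 1: summarizing the subsets of a neighborhood.} For each $v$ we construct integer vectors $\phi_v(j)$, $j\in\cN(v;1)$, whose subset sums $\phi_v(E)=\sum_{j\in E}\phi_v(j)$ take polynomially many values, and such that $\phi_v(E)=\phi_v(E')$ implies
\begin{equation}\label{eq:sketch}
|E|=|E'|,\qquad|u(E)-u(E')|\le\eta|E|,\qquad|w(E)-w(E')|\le\eta|E| .
\end{equation}
If $D_v\le\kappa^2\log n$, take the standard basis vectors.

Otherwise we use a low-rank approximation, in the spirit of \citet{Frieze1999}. By Assumption~\ref{ass:degree}, each $j\in\cN(v;1)$ has $D_j\ge D_v/\kappa>\kappa\log n$, and so each $i\in\cN_j$ has $D_i\ge D_j/\kappa$. For $j,k\in\cN(v;1)$ it follows that
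\[
P_{jk}\le\kappa/D_v,\qquad M_{jk}\le\sum_{i\in\cN_j}D_i^{-2}\le\kappa^2/D_j\le\kappa^3/D_v .
\]
Let $W$ be the principal submatrix on $\cN(v;1)$ of either $(P+P^\T)/2$ or $M$. Its Frobenius norm is at most $2\kappa^3$. So at most $r=64\kappa^6/\eta^2$ of its eigenvalues exceed $\eta/4$ in absolute value. Discard the other eigenvalues, and round the remaining unit eigenvectors to multiples of $1/L$, where the integer $L=O(\sqrt n)$ is large enough. This gives, in polynomial time, a matrix $\widetilde W=\sum_{\ell\le r}\omega_\ell\chi_\ell\chi_\ell^\T$ with $\|W-\widetilde W\|\le\eta/2$, where each $L\chi_\ell$ is an integer vector with entries $O(L)$.

Let $\phi_v(j)$ list the number $1$ and the $j$th entries of the vectors $L\chi_\ell$, for both choices of $W$. The sums take $n^{O(r+1)}$ values. Each sum determines $|E|$ and $1_E^\T\widetilde W1_E$, and the latter is within $\eta|E|/2$ of $1_E^\T W1_E$. This proves \eqref{eq:sketch}.

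\emph{Step 2: a linear program of polynomial size.} For each $v$, list $\cN(v;1)$ as $j_1,\ldots,j_m$. Form a layered directed graph whose nodes in layer $\ell=0,\ldots,m$ are the values $\phi_v(E)$ with $E\subseteq\{j_1,\ldots,j_\ell\}$. Each node of layer $\ell-1$ has one arc that skips $j_\ell$ and one that takes it. Paths from the first layer to the last correspond to subsets of $\cN(v;1)$. Fix one representative subset for each node of the last layer.

Consider nonnegative flows in these $n$ graphs, conserved at internal nodes, in which the arcs taking each unit carry total flow $1$. Every fractional partition gives such a flow. Conversely, path decomposition turns such a flow into a fractional partition $z$ with polynomial support, after discarding the empty set. Define $\tilde a$ and $\tilde q$ like $a(z)$ and $q(z)$, but with each set replaced by its representative. Both are linear functions of the flow. By \eqref{eq:sketch} and $\sum z_{v,E}|E|=n$, they are within $\eta$ of $a(z)$ and $q(z)$.

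For each point $(a_0,q_0)$ of the grid $(\eta\mathbb Z\cap[0,1])^2$, find a flow with $|\tilde a-a_0|\le2\eta$ and $|\tilde q-q_0|\le2\eta$ if one exists, and record its $z$. Given a hosted partition $\cE$, choose a grid point within $\eta$ of $(a(\cE),q(\cE))$ in each coordinate. The flow of $\cE$ is feasible there. The recorded $z$ has $a(z)$ and $q(z)$ within $4\eta$ of $a(\cE)$ and $q(\cE)$, so $\|J(z)-J(\cE)\|\le8\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hosted}]
Apply hosted rounding to each fractional partition from Lemma~\ref{lem:frontier}. By Lemma~\ref{lem:round}, Assumption~\ref{ass:sparse} and Chebyshev's inequality, with probability tending to one all the resulting matrices $J$ are within $2\eta$ of their means. On this event, every hosted partition $\cE$ has an $\hE$ in the list with
\begin{equation}\label{eq:additive}
J(\hE)\succeq\tfrac12J(\cE)-6\eta I .
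\end{equation}
If $b(\cE)\ge c_0$, then $J(\cE)$ has determinant at least $c_0$ and trace at most $2$, so $J(\cE)\succeq(c_0/2)I$. The right side of \eqref{eq:additive} then dominates $(1/2-12\eta/c_0)J(\cE)$. Take $\eta$ small enough.
\end{proof}

\section{Proof of Theorem~\ref{thm:ego}}

Fix a small $\eta>0$. Apply hosted rounding to $z^\circ$ and merge clusters that have the same host. Merging cannot decrease $q$, so $\E q\ge Q/2$ by Lemma~\ref{lem:round}. Since $q\le1$, we have $q\ge Q/2-\eta$ with probability at least $\eta$. Repeat until this occurs.

Call a cluster large if it has at least $\sqrt\delta$ units. The hosts of the large clusters are distinct and form a set $H$ with $|H|\le n/\sqrt\delta$. Replace each large cluster $E$, with host $v$, by $(E\setminus H)\cup\{v\}$, and make all remaining units singletons. The result $\hE$ is an ego-partition.

The small clusters contributed at most $1/\sqrt\delta$ to $q$, because they have $R_{iE}\le1/\sqrt\delta$ and $\sum_ER_{iE}=1$. Removing $H$ from the large clusters lowers $q$ by at most
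\[
\frac2n\sum_i(P1_H)_i\le\frac{2\kappa|H|}n\le\frac{2\kappa}{\sqrt\delta},
\]
because the column sums of $P$ are at most $\Delta/\delta$. Adding the egos cannot lower $q$. Hence
\[
q(\hE)\ge Q/2-\eta-(1+2\kappa)/\sqrt\delta .
\]
In a triangle-free network each ego-cluster induces a star, so $u(E)\le2|E|/\delta$. Thus every ego-partition has $a\le2/\delta$. Together with \eqref{eq:upper}, these bounds give \eqref{eq:additive} for every ego-partition $\cE$ once $\delta_0$ is large. The proof ends as for Theorem~\ref{thm:hosted}. \qed

\section{Proof of Theorem~\ref{thm:hard}}

A \emph{label cover} instance is a bipartite graph with sides $\mathcal X$ and $\mathcal Y$, together with a map $\pi_{xy}:\Sigma\to\Gamma$ for each edge. A labeling gives each $x$ a label in $\Sigma$ and each $y$ a label in $\Gamma$. It satisfies the edge $xy$ if $\pi_{xy}$ sends the first label to the second. We use the following standard result \citep{Arora1998,Raz1998,Feige1998}.

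\begin{quote}
For every $\zeta>0$ there are fixed alphabets $\Sigma,\Gamma$ and constants $d_1,d_2$ such that, among instances with all degrees equal to $d_1$ on $\mathcal X$ and $d_2$ on $\mathcal Y$, it is NP-hard to distinguish \emph{yes} instances, where some labeling satisfies every edge, from \emph{no} instances, where every labeling satisfies at most a fraction $\zeta$ of the edges.
\end{quote}

Duplicating labels makes $|\Sigma|$ as large as we wish. In the next lemma, properties (b) and (c) are due to \citet{Feige1998} and \citet{Feige2004}. We give a full proof because we also need (a) and bounded set sizes.

\begin{lemma}\label{lem:sets}
For each $\eta\in(0,1/3)$ there are constants $\zeta$, $f$, $s$ and $g\ge1/\eta$, and a polynomial-time reduction from label cover with parameter $\zeta$, with the following output. It produces an integer $K$, a ground set of $Ks$ points, and an indexed family $\mathcal S$ of $gK$ sets of size $s$, such that:\\
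(a) each point lies in at most $f$ sets, and two sets share at most $\eta s/f$ points;\\
(b) in a yes instance, $K$ of the sets partition the ground set;\\
(c) in a no instance, any $m$ sets cover at most a fraction $1-e^{-m/K}+\eta$ of the points.
\end{lemma}

\begin{proof}
Let $t_1=\log(1/\eta)$. Choose an integer $h\ge2$ with $(1-1/h)^{ht}\ge e^{-t}-\eta/3$ on $[0,t_1]$. Put $\Lambda=3ht_1/\eta$ and $\zeta=\eta/(3h^2\Lambda^2)$. Take $g=|\Sigma|\ge1/\eta$, $f=hg$ and $L=\lceil f/\eta\rceil$.

A point is a tuple $(y,x_1,\ldots,x_h,\varphi,\psi)$. Here $y\in\mathcal Y$, the $x_\ell$ are neighbors of $y$ with repetition allowed, $\varphi:\Gamma\to[h]$, and $\psi:[h]\times\Sigma\to[L]$. For $\ell\in[h]$, $x\in\mathcal X$, $\sigma\in\Sigma$ and $k\in[L]$, let $S(\ell,x,\sigma,k)$ consist of the points with
\[
x_\ell=x,\qquad\varphi(\pi_{xy}(\sigma))=\ell,\qquad\psi(\ell,\sigma)=k .
\]
For a uniformly random point, each $x_\ell$ is uniform on $\mathcal X$. So each set contains a fraction $1/K$ of the points, where $K=hL|\mathcal X|$. There are $gK$ sets, and their common size $s$ is a constant because $|\mathcal Y|/|\mathcal X|=d_1/d_2$.

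Sets with the same $(\ell,\sigma)$ are disjoint, so each point lies in at most $f$ sets. Sets with different $(\ell,\sigma)$ constrain different coordinates of $\psi$, so they share at most $s/L$ points. This proves (a).

Suppose a labeling $\sigma(\cdot)$ satisfies every edge. Each point lies in exactly one of the $K$ sets $S(\ell,x,\sigma(x),k)$, namely the one with $\ell=\varphi(\sigma(y))$, $x=x_\ell$ and $k=\psi(\ell,\sigma(x_\ell))$. This proves (b).

For (c), select $m=tK$ sets. The claim is trivial if $t>t_1$, so assume $t\le t_1$. Define the lists
\[
B_\ell(x,\psi)=\{\sigma:\ S(\ell,x,\sigma,\psi(\ell,\sigma))\text{ is selected}\},
\]
and write $B_\ell=B_\ell(x_\ell,\psi)$ for a random point. Then $\E\sum_\ell|B_\ell|=m/(L|\mathcal X|)=ht$. By Markov's inequality, some $|B_\ell|$ exceeds $\Lambda$ with probability at most $\eta/3$.

Say that $\ell\ne\ell'$ \emph{clash} if $|B_\ell|,|B_{\ell'}|\le\Lambda$ and the images $\pi_{x_\ell y}(B_\ell)$ and $\pi_{x_{\ell'}y}(B_{\ell'})$ intersect. Fix $\ell\neq\ell'$, draw $\psi$, and label the graph at random as follows. Each $x$ receives a uniform element of $B_\ell(x,\psi)$. Each $y$ picks a uniform neighbor $x'$ and receives the image under $\pi_{x'y}$ of a uniform element of $B_{\ell'}(x',\psi)$. Labels are arbitrary when a list is empty. The expected fraction of satisfied edges is at least $\Lambda^{-2}\Pr(\ell,\ell'\text{ clash})$. So this probability is at most $\Lambda^2\zeta$, and some pair clashes with probability at most $\eta/3$.

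The $h$ images are therefore pairwise disjoint with probability at least $1-2\eta/3$. This event does not involve $\varphi$. On it, the probability over $\varphi$ that the point is uncovered is at least $(1-1/h)^{\sum_\ell|B_\ell|}$. By Jensen's inequality, the uncovered fraction is at least $(1-1/h)^{ht}-2\eta/3\ge e^{-t}-\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply Lemma~\ref{lem:sets} with a small rational $\eta$. Replicate all points the same constant number of times so that $s\ge\delta_0$. This preserves $f$, $g$ and (a)--(c). Put $N=\lceil s/\eta\rceil$. The network has $N$ \emph{set units} for each member of $\mathcal S$, and one \emph{point unit} for each point lying in some member. A set unit is adjacent to the points of its set.

Set units have degree $s$, and point units have degrees in $[N,fN]$. So we may take $\kappa=2f/\eta$ and $\Delta_0=fN$. There are at most $Ks\le\eta KN$ point units. Hence $\mu=KN/n$ satisfies $1/(g+1)\le\mu\le1/g\le\eta$.

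\emph{Yes instances.} For each of the $K$ sets in (b), make one of its units an ego, with all $s$ neighbors as alters. Leave the other units as singletons. All $KN$ units representing these sets have their whole neighborhood in one cluster, so $q\ge\mu$. Only $K(s+1)\le2\eta KN$ units are not singletons, so $a\le2\eta\mu$. Therefore $b\ge(1-\eta)\mu\ge c_0$, where $c_0=1/(2g+2)$. By \eqref{eq:sandwich},
\[
V_\lambda\le V_0:=\Big(\eta+\frac1{1-\eta}\Big)\frac1\mu .
\]

\emph{No instances.} Take any hosted partition. Let $F_1,F_2,\ldots$ be the nonempty sets of point units in its clusters, in decreasing order of size. Each $F_k$ lies in a member of $\mathcal S$. This is immediate if the host is a set unit, and if the host is a point unit then $F_k$ is that single point. Separating this member from the others and using (a),
\[
\sum_{S\in\mathcal S}|F_k\cap S|^2\le|F_k|^2+\frac{\eta s}f\cdot f|F_k| .
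\]
For $t>0$ let $\nu(t)=|F_{\lceil tK\rceil}|/s$, with value $0$ after the last set. Each point unit contributes at most $1$ to $nq$, and $\sum_k|F_k|\le Ks$. Hence
\begin{equation}\label{eq:noq}
nq\le\eta KN+\frac N{s^2}\sum_k\big(|F_k|^2+\eta s|F_k|\big)\le KN\Big(2\eta+\int_0^\infty\nu^2\Big).
\end{equation}
The $F_k$ are disjoint, so (c) gives $\int_0^{m/K}\nu\le\int_0^{m/K}e^{-t}dt+\eta$ for every integer $m\ge0$. Also $0\le\nu\le1$, and each level set $\{\nu>\theta\}$ has the form $(0,m/K]$. Therefore
\[
\int_0^\infty\nu^2=\int_0^1\!\int_{\{\nu>\theta\}}\nu(t)\,dt\,d\theta
\le\int_0^\infty\nu(t)e^{-t}dt+\eta
\le\frac12\int_0^\infty\nu^2+\frac14+\eta .
\]
So $\int\nu^2\le1/2+2\eta$, and \eqref{eq:noq} gives $q\le(1/2+4\eta)\mu$. By \eqref{eq:sandwich},
\[
\frac{V_\lambda}{V_0}\ge\Big\{\Big(\frac12+4\eta\Big)\Big(\eta+\frac1{1-\eta}\Big)\Big\}^{-1},
\]
which exceeds $2-\varepsilon$ for small $\eta$. The constants $c_0$ and $\kappa$ depend only on $\eta$.
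\end{proof}

\section{Proof of Theorem~\ref{thm:greedy}}

Let $H$ be the point--line incidence graph of the projective plane of order $d-1$. It is $d$-regular, has girth $6$, and has $N=2(d^2-d+1)$ vertices. Add a hub adjacent to all of them, and take $2m$ disjoint copies, with $m\to\infty$. If $m$ copies each form one cluster around the hub and all other units are singletons, then $a=1/2$ and $q\ge1/2$. So $b\ge1/4$, $V_\gamma\le4$ and $V_\tau\le2$.

Now consider any ego-partition, and a copy whose hub has no alters. Let $i$ be a vertex of $H$ in this copy. By the girth condition, a cluster whose ego is not $i$ contains at most two neighbors of $i$: one from $H$, and the hub. If $i$ is the ego of $E$, then $R_{iE}\le|E|/d$. Summing over the copy, including its hub,
\[
\sum_i\max_ER_{iE}\le\frac{2N}d+\frac{N+1}d+1\le\frac{4(N+1)}d .
\]
The $i$th terms of both $a$ and $q$ are at most $\max_ER_{iE}$. Hence
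\begin{equation}\label{eq:few}
a,\,q\le5/d\quad\text{if hubs have alters in at most a fraction $1/d$ of the copies.}
\end{equation}

The first step of the greedy algorithm draws a candidate from every copy before it stops. Call a copy lucky if the first candidate drawn from it is the hub. Taken in order of first visit, the copies are lucky independently with probability $1/(N+1)$. So with probability tending to one, at most a fraction $1/d$ of them are lucky.

On this event we show by induction that the first candidate in each unlucky copy is accepted. Its cluster contains the hub, and neither step of the algorithm turns an alter into an ego. By the induction hypothesis, \eqref{eq:few} therefore applies to the tentative partition, which has $a\le1/10$. Forming the new cluster raises $nq$ by at least $d/(d+1)$, the gain in the term of its ego. It raises $na$ by
\[
1+\frac{2d}{d+1}+\frac{d+1}N\in(0,4).
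\]
So $nb$ rises by at least $d/(d+1)-2\cdot\frac1{10}\cdot4>0$, while $1-a$ falls. The objective $(1-a)^2/b$ decreases and the candidate is accepted. Thus \eqref{eq:few} holds for the final output, and \eqref{eq:sandwich} gives $V_\lambda\ge d/5$. \qed

\end{document}
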